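# How Many Modes Do Backup Maneuvers Need? Sharp Mean-Square Limits for Linearized Stationkeeping Under Missed Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup maneuvers let a spacecraft replace a burn lost to a missed thrust event, but successive burns must stay far enough apart for orbit determination. Markov jump designs store the backup logic in the mode, and recent work uses three modes. This paper determines how much any number of modes can achieve. Performance is measured by a margin that bounds the orbital instability tolerable in mean square for the linearized dynamics. The bound is sharp for the schedulers constructed here, under rank conditions, when there is one unstable multiplier or no pointing error. In the fine-grid limit, with time-dependent transitions allowed, the fraction of the optimal margin that $N$ modes can guarantee over all outage and execution statistics is exactly $1-1/\lfloor N/2\rfloor$. Three modes therefore guarantee no positive fraction, and four guarantee one half. One explicit periodic scheduler attains this fraction without knowing the statistics. For fixed statistics, the optimal loss is of order $1/N$. With time-independent transitions, a burn spacing of $d$ nodes, and a failure rate no larger than the recovery rate, order $\sqrt d$ modes are necessary and sufficient for a positive guarantee.

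## I. Introduction

A spacecraft on an unstable halo orbit depends on repeated trajectory correction maneuvers. Execution errors leave a residual after each one, and a missed thrust event (MTE) may cancel it altogether. Burning again as soon as the thruster recovers is not always permissible, because operators need time for orbit determination between burns. Contingency logic must therefore remember something about the previous burn.

Shrivastava and Oguri [1] model this setting as a periodic Markov jump system with multiplicative noise, extending their synthesis framework [2]. They add a backup mode to the nominal and failure modes and compare backup layouts numerically, with the aim of separating burns under every MTE realization. Their related trajectory optimization work [3] uses two modes. The semidefinite program in [1] has a constraint for every pair of modes, so additional modes are costly. These works leave open how much additional modes can gain.

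Stabilization thresholds are well understood for scalar multiplicative noise [4, 5] and have been studied extensively for packet losses [6], including under periodic transmission schedules [7]. Du, Balzano, and Ozay [8] reduce the number of modes of a given jump system by clustering similar ones. Pacut et al. [9] show that a clock strengthens online algorithms that see only recent inputs. To our knowledge, no earlier work determines the best performance of an $N$-mode scheduler under a hard spacing rule.

We first reduce mean square stability to a burn-counting margin and then prove three results about that margin.

1. In the fine-grid limit, $N$ modes guarantee exactly the fraction $1-1/\lfloor N/2\rfloor$ of the optimum (Corollary 1). The construction is deterministic and independent of the statistics. The converse covers randomized, aperiodic schedulers tuned to the statistics.
2. A loss of order $1/N$ persists for every fixed choice of statistics (Theorem 4).
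3. For homogeneous chains, the class used in [1], a positive guarantee requires order $\sqrt d$ modes when burns must be $d$ nodes apart. This order suffices if the failure rate is at most the recovery rate (Theorem 5), although a direct timer uses $2d$ modes.

The impossibility results remain valid when the path constraints and linearization noise of [1] are added. The positive results concern mean square stability without them, under Assumption 1. Fuel cost is not addressed.

Section II states the problem and Section III connects the margin to stability. Section IV proves the main results, Section V evaluates them on an example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\succeq$ is the semidefinite order, and $M^{+}$ is the pseudoinverse. A nonnegative square matrix is primitive if one of its powers is entrywise positive.

## II. Problem Statement

### A. Dynamics and Execution Errors

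On a uniform grid with step $\delta t$ and $T$ nodes per orbit, the deviation from the baseline obeys

$$
x_{k+1}=A_kx_k+B_k\Big(I+\epsilon_mw_{k,4}I+\epsilon_p\sum_{l=1}^3w_{k,l}T_l\Big)u_k. \tag{1}
$$

The matrices $A_k$ and $B_k$ are $T$-periodic, each $A_k$ is invertible, and the $T_l$ are the skew-symmetric pointing generators of [1]. We take $\epsilon_m>0$ and $\epsilon_p\ge0$. The vectors $w_k$ are i.i.d. with zero mean and identity covariance, and are independent of the mode process. The control is zero except at burn nodes.

The monodromy matrix has spectral radius $e^{\alpha T}$ with $\alpha>0$. A closed loop is mean square stable (MSS) if $\mathbb E\|x_k\|^2\to0$ for every $x_0$.

### B. Missed Thrust Events and Burn Spacing

The thruster status $\sigma_k\in\{\mathrm{up},\mathrm{down}\}$ is a Markov chain that starts down, as in [1]. Its one-step failure and recovery probabilities are $p=1-e^{-\lambda_F\delta t}$ and $q=1-e^{-\lambda_R\delta t}$, with $\lambda_F,\lambda_R>0$. We assume $\theta=1-p-q\ge0$, which holds on fine grids. With $S_t=1+\theta+\dots+\theta^{t-1}$,

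$$
\mathbb P(\sigma_{k+t}=\mathrm{down}\mid\sigma_k=\mathrm{up})=pS_t,\qquad
\mathbb P(\sigma_{k+t}=\mathrm{down}\mid\sigma_k=\mathrm{down})=1-qS_t\ge\frac p{p+q}. \tag{2}
$$

Burns must be at least $d$ nodes apart. Put $D=d\,\delta t$, $F=\lambda_FD$, and $R=\lambda_RD$. The *fine-grid limit* is $d\to\infty$ with $F$, $R$, and $\epsilon_m$ fixed.

### C. Backup Architectures

**Definition 1.** An *architecture* consists of a finite set of modes, each labelled up or down, a Markov chain $r_k$ on them with transition matrices $P_k$, and sets $\mathcal B_k$ of up modes. Node $k$ is a *burn* if $r_k\in\mathcal B_k$. Two conditions are required.

1. The label of $r_k$ is $\sigma_k$. From every up mode the next mode is down with probability $p$, and from every down mode the next mode is up with probability $q$.
2. Burns are at least $d$ nodes apart on every *path*, meaning every finite mode history of positive probability.

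The architecture is *homogeneous* if $P_k$ does not depend on $k$. The sets $\mathcal B_k$ may depend on $k$ in either case.

Two properties of paths will be used repeatedly. A path can be extended with any prescribed statuses. It can also be spliced to any positive-probability continuation from its final mode and node.

An architecture is *regular* if it is periodic and, on the modes that occur at multiples of its period, the one-period transition matrix is primitive and some mode belongs to $\mathcal B_0$. All our constructions are regular. None of our impossibility results assumes regularity.

### D. Design Problem

Let $n_k$ be the number of burns before node $k$. Define the *margin* of an architecture by

$$
\gamma=\liminf_{k\to\infty}-\frac1k\ln\mathbb E\,c^{\,n_k},\qquad c=\frac{\epsilon_m^2}{1+\epsilon_m^2}\in(0,1). \tag{3}
$$

Let $\gamma^*$ be its supremum over all architectures, and let $\gamma_N$ be its supremum over those with at most $N$ modes.

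**Problem 1.** Determine the guaranteed fraction

$$
\eta_N=\inf_{F,R,c}\ \liminf_{d\to\infty}\frac{\gamma_N}{\gamma^*}.
$$

## III. Modeling Strategy

### A. The Margin with Unlimited Modes

The *greedy* architecture burns whenever the thruster is up and the spacing rule allows it. Its mode is $(t_k,\sigma_k)$, where the timer $t_k$ starts at zero, is set to $d-1$ after a burn, and counts down to zero. It is regular and has at most $2d$ modes.

**Proposition 1.** *The greedy architecture is optimal. Its margin is $\gamma^*=\ln z$, where $z\in(1,(1-q)^{-1})$ is the unique solution of*

$$
c\,z^d(1+pS_d\,\varphi)=1,\qquad \varphi=\frac{z-1}{1-(1-q)z}. \tag{4}
$$

*In the fine-grid limit, $d\gamma^*$ converges to the unique root $\Gamma^*\in(0,R)$ of*

$$
c\,e^{\Gamma}\left[1+\frac{F(1-e^{-F-R})}{F+R}\cdot\frac{\Gamma}{R-\Gamma}\right]=1. \tag{5}
$$

*Proof.* Fix the status sequence. By induction, the $j$th greedy burn is no later than the $j$th burn of any admissible sequence. The greedy count $n_k^*$ therefore satisfies $n_k^*\ge n_k$.

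The left side of (4) increases from $c$ to infinity, so $z$ exists and is unique. Define

$$
f(t,\sigma)=z^t\big[1+\varphi\,\mathbb P(\sigma_{k+t}=\mathrm{down}\mid\sigma_k=\sigma)\big]. \tag{6}
$$

Then $z^kc^{n_k^*}f(t_k,\sigma_k)$ is a martingale. For $t_k>0$, this is the Markov property. At $(0,\mathrm{down})$, it is the identity $z(1+(1-q)\varphi)=1+\varphi$. At $(0,\mathrm{up})$, it is (4). Since $1\le f\le z^d(1+\varphi)$, the margin is $\ln z$.

With $z=e^{\Gamma/d}$, the left side of (4) converges pointwise to that of (5). Both are continuous and strictly increasing in $\Gamma$, so the roots converge. ∎

### B. The Margin as a Stability Threshold

Let $E_k$ be the invariant subspace at node $k$ belonging to the Floquet multipliers of modulus at most one. Choose $T$-periodic matrices $\Xi_k$ of full row rank with $\ker\Xi_k=E_k$, and define $\hat A_k$ by $\Xi_{k+1}A_k=\hat A_k\Xi_k$.

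**Assumption 1.**

1. Exactly one multiplier, counted with multiplicity, has modulus greater than one, or else $\epsilon_p=0$.
2. Every $\Xi_{k+1}B_k$ has full row rank.
3. If $\zeta$ is a left eigenvector of the monodromy matrix at node 1 with eigenvalue of modulus one, then $\zeta B_0$ is outside the complex row space of $\Xi_1B_0$.

The last condition says that a burn at node 0 can affect each neutral mode without changing the unstable coordinates. Jordan blocks, such as phase drift, are allowed.

**Theorem 1.**

*(a) If some causal feedback makes (1) MSS under an architecture, then $2\alpha\le\gamma$. If the burn nodes are instead chosen by any causal rule that respects the status and spacing, then MSS implies $2\alpha\le\gamma^*$.*

*(b) Under Assumption 1, every regular architecture with $2\alpha<\gamma$ admits an MSS periodic feedback $u_k=K_k(r_k)x_k$. Its period may be any common multiple of $T$ and the period of the architecture.*

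The factor $c$ is the classical scalar limit of [4, 5], and Step 2 below uses Floquet mode control [10].

*Proof.* (a) Let the row $\xi_0$ be a left eigenvector for a multiplier of modulus $e^{\alpha T}$. Put $\xi_{k+1}=\xi_kA_k^{-1}$ and $y_k=\xi_kx_k$, so that $\|\xi_k\|\le Ce^{-\alpha k}$. The scalar $y_k$ changes only at burns. At a burn, with $v=\xi_{k+1}B_ku_k$, averaging over $w_k$ gives

$$
\mathbb E_{w_k}|y_{k+1}|^2\ge|y_k+v|^2+\epsilon_m^2|v|^2\ge c|y_k|^2.
$$

Conditional on the entire mode sequence, the expectation of $c^{-n_k}|y_k|^2$ is therefore nondecreasing. Hence

$$
\mathbb E\|x_k\|^2\ge C^{-2}|y_0|^2e^{2\alpha k}\,\mathbb E\,c^{n_k},
$$

which proves the first claim. For the second, condition on the status sequence and use $n_k\le n_k^*$. Independent zero-mean state noise would only increase the conditional second moments.

(b) Work modulo a common period, keeping at each phase only the modes that occur there. By regularity, their stationary probabilities $\pi_k(i)$ are positive and the chain converges to these laws.

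Let $G_k(i)$ be the random matrix that maps $(x_k,u_k)$ to $x_{k+1}$ in mode $i$, with zero input block outside $\mathcal B_k$. For periodic families

$$
Z_k(i)=\begin{bmatrix}\Sigma_k(i)&Y_k(i)^\top\\Y_k(i)&U_k(i)\end{bmatrix}\succeq0,
$$

consider the residuals

$$
\Sigma_{k+1}(j)-\sum_iP_k(i,j)\,\mathbb E\big[G_k(i)Z_k(i)G_k(i)^\top\big].
$$

Suppose all residuals are positive definite. Then $\Sigma\succ0$, and $K=Y\Sigma^{-1}$ satisfies $U\succeq K\Sigma K^\top$. The closed-loop second-moment operator maps $\Sigma_k$ to at most a fixed fraction of $\Sigma_{k+1}$, so this feedback is MSS.

Otherwise, separate the convex cone of residuals from the open positive definite cone. Testing the separating functional on rank-one $Z$ gives periodic matrices $X_k(i)\succeq0$, not all zero, such that

$$
x_k^\top X_k(i)x_k\le\mathbb E\big[x_{k+1}^\top X_{k+1}(r_{k+1})x_{k+1}\mid r_k=i\big]
\quad\text{for all }x_k,u_k. \tag{7}
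$$

We derive a contradiction in two steps.

*Step 1: the forms vanish on $E_k$.* Put $\bar X_k=\sum_i\pi_k(i)X_k(i)$ and $V_k=E_k\cap\ker\bar X_k$. Taking $u_k=0$ in (7) gives $\bar X_k\preceq A_k^\top\bar X_{k+1}A_k$. Thus $A_k^{-1}V_{k+1}\subseteq V_k$, and periodicity forces equality.

On the quotients $E_k/V_k$, the forms $\bar X_k$ define Euclidean norms that the maps $A_k$ do not decrease. The monodromy on these quotients has determinant of modulus at most one. Every $A_k$ is therefore an isometry between them. It follows that (7) is an equality whenever $x_k\in E_k$ and $u_k=0$.

Iterating this equality along the uncontrolled solution gives

$$
x_k^\top X_k(i)x_k=\sum_j\mathbb P(r_l=j\mid r_k=i)\,x_l^\top X_l(j)x_l,\qquad l\ge k.
$$

The quadratic terms are bounded, because their $\pi_l$-average equals $x_k^\top\bar X_kx_k$. Letting $l\to\infty$ shows that the forms $X_k(i)$ and $\bar X_k$ agree on $E_k$.

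Now take a burn mode at phase 0 and a vector $u$ with $\Xi_1B_0u=0$, so that $B_0u\in E_1$. Apply (7) to $x\in E_0$ with control $tu$. Equality holds at $t=0$, so the coefficient of $t$ vanishes:

$$
(A_0x)^\top\bar X_1B_0u=0\qquad\text{for all }x\in E_0.
$$

Hence $B_0u\in V_1$. If $E_1\ne V_1$, take a left eigenvector of the monodromy on $E_1/V_1$, lift it to $E_1$, and extend it by zero on the unstable subspace. Its eigenvalue has modulus one, and it annihilates $B_0\ker(\Xi_1B_0)$. This contradicts Assumption 1(3). Therefore $V_k=E_k$, and $x^\top X_k(i)x\le C\|\Xi_kx\|^2$ for all $x$.

*Step 2: the forms vanish everywhere.* At each burn use

$$
u_k=-\frac{(\Xi_{k+1}B_k)^+\hat A_k\Xi_kx_k}{1+\epsilon_m^2}.
$$

If there is one unstable multiplier, $u_k$ is parallel to $(\Xi_{k+1}B_k)^\top$, so the skew-symmetric pointing terms do not affect $\Xi_{k+1}x_{k+1}$. In either case of Assumption 1(1), a burn multiplies $\hat A_k\Xi_kx_k$ by

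$$
\frac{\epsilon_m^2-\epsilon_mw_{k,4}}{1+\epsilon_m^2},
$$

whose second moment is $c$. Thus

$$
\mathbb E\|\Xi_kx_k\|^2=\|\hat A_{k-1}\cdots\hat A_0\Xi_0x_0\|^2\,\mathbb E\,c^{n_k}\longrightarrow0.
$$

The same convergence holds from every retained phase and mode, since each occurs with positive probability. Iterating (7) now forces every $X_k(i)$ to be zero, a contradiction. ∎

## IV. Optimal Backup Architectures

### A. The Window Architecture

Fix $s\ge2$ and put $a=s-1$. Suppose that $a^2$ divides $d$, and set $b=d/a$ and $g=b/a$. Window $j\ge0$ consists of the nodes

$$
j(b+g),\ \dots,\ j(b+g)+b.
$$

The mode is the status together with a counter in $\{0,\dots,a\}$, initially zero. The spacecraft burns at a window node if the thruster is up and the counter is zero. The counter is then set to $a$. A positive counter decreases by one on entering each new window.

There are $2s$ modes. A burn in window $j$ blocks further burns until window $j+a$, so the spacing is at least $a(b+g)-b=d$. Staying down eventually leads from every mode to the initial mode and keeps the chain there, which gives regularity. For $s=2$, the rule is to burn at the first opportunity in a window of length $D$, with a coast of length $D$ between windows.

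**Theorem 2.** *If $(s-1)^2$ divides $d$, the window architecture satisfies*

$$
\gamma\ge\Big(1-\frac1s\Big)\gamma^*
$$

*for every $c\in(0,1)$ and all $p,q>0$ with $p+q\le1$.*

*Proof.* Take $z$ and $\varphi$ from (4), and put $\kappa=S_g/b$ and $\psi=\varphi/(1+\kappa)$. Since $\theta^d\le S_d/d$ and $S_b\le aS_g$,

$$
S_{d+b}=S_d+\theta^dS_b\le(1+\kappa)S_d. \tag{8}
$$

Call the start of a window an *epoch* if the counter is zero there. At an epoch $k=j(b+g)$, consider

$$
z^{bj}c^{n_k}\big(1+\psi\,\mathbf 1_{\{\sigma_k=\mathrm{down}\}}\big).
$$

We show that this is a supermartingale along the epochs. Divide out the current factor $z^{bj}c^{n_k}$.

If a burn occurs in the current window, the next epoch is $a$ windows later and at most $d+b$ nodes after the burn. By (2), (8), and (4), the expected next value is then at most

$$
c\,z^d(1+\psi pS_{d+b})\le1.
$$

This settles an up epoch, where the burn is immediate.

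From a down epoch, the window passes without a burn with probability $v=(1-q)^b$. It therefore suffices to prove

$$
(1-v)+vz^b\big[1+\psi(1-qS_g)\big]\le1+\psi,
$$

or equivalently

$$
1-z^{-b}\le\psi\Big(\frac1{vz^b}-1+qS_g\Big). \tag{9}
$$

Put $\omega=1-(1-q)z\in(0,q)$. Then $1/(vz^b)=(1-\omega)^{-b}\ge1+b\omega$ and $qS_g\ge b\omega\kappa$. The right side of (9) is consequently at least

$$
\psi b\omega(1+\kappa)=b\varphi\omega=b(z-1)\ge1-z^{-b}.
$$

Successive epochs are at most $a$ windows apart. For $j\ge a$, stopping at the first epoch with window index greater than $j-a$ gives

$$
\mathbb E\,c^{n_{j(b+g)}}\le(1+\psi)z^{-b(j-a)}.
$$

Hence $\gamma\ge\frac b{b+g}\ln z=(1-1/s)\gamma^*$. ∎

### B. A Matching Bound for Every Architecture

An architecture that offers few burn opportunities can be defeated by short outages. One that offers many must, with few modes, treat widely separated burn times alike, and so must sometimes wait too long. We quantify this by constructing $s$ outage scenarios, at least one of which is damaging.

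Fix an integer $m\ge2$ and the statistics

$$
F=1,\qquad R=m^2,\qquad c=e^{-m^2}. \tag{10}
$$

Put $\ell=\lfloor d/m\rfloor$ and $\beta=1/(2m^2)$. For all sufficiently large $d$, depending only on $m$,

$$
e^{-m}\le(1-q)^\ell\le\tfrac12,\qquad(1-p)^\ell\ge\tfrac12,\qquad \frac pq\ge\frac1{m^2},\qquad\frac p{p+q}\ge\beta. \tag{11}
$$

Consider any architecture in which some status $\sigma^\circ$ labels at most $s$ modes. *Block* $j$ consists of the nodes $j\ell,\dots,(j+1)\ell-1$. Call it *live* if some path is down at $j\ell$ and burns in the block, and fix one such path as its *witness*.

Give each live block a *checkpoint* $k_j$. If $\sigma^\circ$ is down, take $k_j=j\ell$. If $\sigma^\circ$ is up, take the node of the witness's burn. In both cases, the witness has status $\sigma^\circ$ at $k_j$.

Call nodes $k<k'$ a *pair* if some path burns at both and has status $\sigma^\circ$ at every checkpoint strictly between them. Define the *release index*

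$$
\rho(j)=\min\{\lfloor k'/\ell\rfloor:\ (k,k')\text{ is a pair and }k\ge j\ell\},
$$

with $\min\emptyset=\infty$. It is nondecreasing in $j$, and the spacing rule gives $\rho(j)\ge j+m$.

**Lemma 1.** *If block $j$ is live, the values $\rho(j')$ of the live blocks $j'<j$ include at most $s-1$ distinct values greater than $j$.*

*Proof.* For a mode $i$ labelled $\sigma^\circ$, consider continuations from $i$ at node $k_j$ that burn at some $k'\ge k_j$ and have status $\sigma^\circ$ at all checkpoints in $[k_j,k')$. Let $e(i)$ be the least block index of such a burn, or $\infty$ if there is none. The witness of block $j$ supplies a mode with $e(i)=j$.

Let $v=\rho(j')>j$ for a live block $j'<j$. Monotonicity gives $v\le\rho(j)$.

Suppose $v<\rho(j)$. A pair $(k,k')$ attaining $\rho(j')$ then satisfies $k<j\ell\le k_j<k'$. Its path passes through a mode $i$ labelled $\sigma^\circ$ at $k_j$, and $e(i)\le v$. Splicing this path to a continuation that attains $e(i)$ produces another pair starting at $k$. Thus $e(i)\ge\rho(j')$, and so $e(i)=v$.

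Suppose $v=\rho(j)$. Follow the witness of $j'$ through its burn, and extend it with status $\sigma^\circ$ up to $k_j$. The same splicing shows that the resulting mode has $e(i)\ge\rho(j)$.

Distinct values $v$ therefore give modes with distinct values of $e$, all different from $j$. Only $s$ modes are available. ∎

**Lemma 2.** *Let $j'$ be an integer with $j+2\le j'\le\rho(j)$, and suppose the thruster is down at $j\ell$. There is an event determined by the statuses on $[j\ell,j'\ell]$, of conditional probability at least $\beta^{j'-j}$, on which the thruster is down at $j'\ell$ and blocks $j,\dots,j'-1$ contain at most one burn.*

*Proof.* If $\sigma^\circ$ is down, require the thruster to be down at every block boundary. The probability bound follows from (2) and (11).

If $\sigma^\circ$ is up, require one recovery during the first $\ell$ transitions, one failure during the last $\ell$ transitions, and no other change. Summing over the two switching times gives probability at least

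$$
\frac pq\big[1-(1-q)^\ell\big]^2(1-p)^{(j'-j)\ell}\ge\frac{2^{-(j'-j)}}{4m^2}\ge\beta^{j'-j}.
$$

In either case, two burns in these blocks would form a pair ending before block $\rho(j)$, which is impossible. ∎

**Theorem 3.** *Under (10), for all sufficiently large $d$ depending only on $m$, every architecture with at most $s$ up modes, or at most $s$ down modes, satisfies*

$$
\gamma\le\frac{m(1-1/s)+2+\ln(2m^2)}{\lfloor d/m\rfloor}. \tag{12}
$$

*Proof.* Consider blocks $0,\dots,H-1$, of which $L$ are live. Group the live blocks by their value of $\rho$, and let $J$ be the number of groups.

*Counting groups.* Among any $m$ consecutive blocks, let $j$ be the last live one. Each earlier live block in this range has release index greater than $j$. By Lemma 1, the range meets at most $s$ groups. Hence $J\le s\lceil H/m\rceil$.

*Forming intervals.* To a group of $v\ge2$ blocks whose second block is $j$, assign the block interval

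$$
I=[\,j,\ \min\{\rho(j),H\}).
$$

No block lies in $s$ of these intervals. Otherwise their largest left endpoint would be a live block preceded by live blocks with $s$ distinct release indices beyond it, contrary to Lemma 1.

The group's last block is at least $j+v-2$. If $\rho(j)\le H$, this gives $|I|-m\ge v-2$. Otherwise $|I|\ge v-1$, and this case occurs for at most $s-1$ groups, because their intervals all contain block $H-1$. After discarding intervals shorter than $m$, we obtain

$$
\sum_I(|I|-m)\ge L-2J-sm. \tag{13}
$$

Coloring the intervals greedily by left endpoint splits them into $s-1$ families $\mathcal C_1,\dots,\mathcal C_{s-1}$, each consisting of disjoint intervals.

*The scenarios.* In scenario 0, the thruster is down at every block boundary and throughout every live block. No burn occurs. In scenario $i\ge1$, apply Lemma 2 on each interval of $\mathcal C_i$ and keep the thruster down elsewhere. At most $|\mathcal C_i|$ burns occur.

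Staying down through a block has probability at least $e^{-m}$, and a burn contributes the factor $e^{-m^2}$. By the Markov property, scenario $i$ yields

$$
\mathbb E\,c^{n_{H\ell}}\ge\beta^He^{-mQ_i},
$$

where

$$
Q_0=L,\qquad Q_i=H-\sum_{I\in\mathcal C_i}(|I|-m)\quad(i\ge1).
$$

By (13), $\sum_{i=0}^{s-1}Q_i\le(s-1)H+2J+sm$. Therefore

$$
\min_iQ_i\le(1-1/s)H+2\lceil H/m\rceil+m.
$$

Take logarithms, divide by $H\ell$, and let $H\to\infty$. ∎

**Corollary 1.** *For every $N\ge2$,*

$$
\boxed{\ \eta_N=1-\frac1{\lfloor N/2\rfloor}\ }
$$

*Proof.* Put $s=\lfloor N/2\rfloor$. The lower bound is trivial for $s=1$. For $s\ge2$, apply Theorem 2 with $d$ rounded up to a multiple of $(s-1)^2$, keeping $p$ and $q$. This bounded change does not affect the limit (5), so $\eta_N\ge1-1/s$.

Conversely, in any architecture with at most $N$ modes, one status labels at most $s$ of them. Under (10), the left side of (5) at $\Gamma=m^2-1$ is less than $2/e$, so $\Gamma^*>m^2-1$. Theorem 3 gives

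$$
\limsup_{d\to\infty}\frac{\gamma_N}{\gamma^*}\le\frac{m^2}{m^2-1}\Big(1-\frac1s+\frac{2+\ln(2m^2)}m\Big).
$$

Let $m\to\infty$. ∎

### C. Fixed Statistics

The extremal family (10) has accurate burns and short outages. The next result shows that the order $1/N$ of the loss does not depend on that choice.

**Theorem 4.** *For every $(F,R,c)$, there are $C>0$ and $d_0$ such that*

$$
\gamma_N\le(1-C/N)\gamma^*\qquad\text{whenever }N\ge2\text{ and }d\ge\max\{d_0,4N\}.
$$

*Proof.* The constants $C_i>0$ below depend only on $(F,R,c)$. Let $t_k$ be the number of nodes remaining until the spacing rule permits a burn on the realized path. Call node $k$ *idle* if $t_k=0$, the thruster is up, and no burn occurs. Let $\iota_k$ count the idle nodes before $k$. With $f$ from (6), put

$$
M_k=z^kc^{n_k}f(t_k,\sigma_k),\qquad \tilde M_k=z^{-\iota_k}M_k.
$$

The process $\tilde M_k$ is a submartingale. It takes a martingale step at each non-idle node, by the proof of Proposition 1, and cannot decrease at an idle node. Also $\tilde M_{k+5d}\ge C_1\tilde M_k$, since at most five burns intervene and $f$ is bounded uniformly for large $d$.

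Condition on the history through $k$. For each integer $v\in(k+2d,\,k+5d/2]$, consider the event that the thruster is down on $[k+d,v)$ and up on $[v,k+5d]$. These events are disjoint. Each has probability at least

$$
pS_d(1-q)^{2d}q(1-p)^{3d}\ge C_2/d.
$$

Put $\nu=\lfloor d/(4N)\rfloor\ge d/(8N)$. Suppose the event for $v$ occurs with fewer than $\nu$ idle nodes in $[k,k+5d)$. There are then burns in $[v,v+\nu)$ and in $[v+d,v+d+\nu)$, on opposite sides of node $k+3d$.

Let $e(i)$ now denote the earliest node at which any continuation from mode $i$ at node $k+3d$ can burn. The second burn bounds $e(r_{k+3d})$ from above. The first bounds it from below, by splicing and the spacing rule. Thus

$$
v+d\le e(r_{k+3d})<v+d+\nu.
$$

This is possible for at most $N\nu\le d/4$ values of $v$. At least $d/8$ values remain. Hence at least $\nu$ idle nodes occur with conditional probability at least $C_2/8$, and

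$$
\mathbb E[M_{k+5d}\mid r_0,\dots,r_k]\ge\Big(1+\frac{C_1C_2}8(z^\nu-1)\Big)M_k\ge\Big(1+\frac{C_3}N\Big)M_k.
$$

Iteration gives $\gamma\le\gamma^*-\ln(1+C_3/N)/(5d)$. The claim follows because $d\gamma^*\to\Gamma^*\in(0,\infty)$. ∎

### D. Homogeneous Chains

The window architecture uses periodic transition matrices, as studied for example in [11]. The framework of [1] instead uses a homogeneous chain. This restriction makes the required number of modes grow with the grid resolution.

We use Wielandt's theorem [12]: the $t$th power of a primitive $n\times n$ matrix is positive for every $t\ge(n-1)^2+1$. Our construction borrows its two cycles of consecutive lengths from the extremal example for that theorem.

**Theorem 5.**

*(a) Every homogeneous architecture with $N$ modes satisfies*

$$
d\gamma\le\ln(1+q/p)+2RN^2/d.
$$

*(b) There is a regular homogeneous architecture with $2\lceil\sqrt d\rceil+2$ modes such that $\liminf_{d\to\infty}d\gamma\ge\Gamma_h$, where $\Gamma_h\in(0,R)$ solves*

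$$
\Gamma+\frac{F\Gamma}{R-\Gamma}=\ln\frac1c. \tag{14}
$$

*Moreover, $\Gamma_h\ge\chi\Gamma^*$, where $\chi\in(0,1)$ solves $(1-\chi)^2=(F/R)\chi$.*

When $\lambda_F\le\lambda_R$, part (b) guarantees the fraction $\chi>0.38$. In contrast, under (10), part (a) limits $o(\sqrt d)$ modes to the fraction $\ln(1+m^2)/(m^2-1)$, which tends to zero as $m$ grows. Thus $\sqrt d$ is the exact order needed for a positive guarantee over these statistics.

*Proof.* (a) Condition on the positive-probability event that the chain occupies a specified mode of a closed irreducible class at a specified node, and consider later nodes. Let the class have period $\varpi$. Its smallest cyclic subclass has $n\le N/\varpi$ modes, and the $\varpi$-step matrix on that subclass is primitive.

Every mode of the class reaches this subclass, and is reached from it, in fewer than $\varpi$ steps. Suppose mode $i$ can occur at node $k$ and mode $i'$ at node $k'$. By Wielandt's theorem, one path contains both whenever $k'-k\ge\varpi n^2+2\varpi$. This holds whenever $k'-k\ge\Delta:=2N^2$.

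Two possible burn nodes are therefore fewer than $\Delta$, or at least $d$, nodes apart. If $\Delta\le d$, all possible burn nodes are covered by intervals of $\Delta$ nodes whose left endpoints are at least $d$ apart. Keeping the thruster down on these intervals prevents every burn. By (2), each interval after the first contributes a probability factor of at least $\frac p{p+q}(1-q)^{\Delta-1}$. Hence

$$
d\gamma\le\ln(1+q/p)+R(\Delta-1)/d. \tag{15}
$$

If $\Delta>d$, the all-down event gives $d\gamma\le R$, so (15) holds as well.

(b) Put $h=\lceil\sqrt d\rceil$. The architecture samples the status at selected nodes, beginning with node 0. The next sample comes $h$ nodes after an up sample and $h+1$ nodes after a down sample. The mode consists of the status and a countdown in $\{0,\dots,h\}$. This chain is homogeneous and irreducible, with cycles of lengths $h$ and $h+1$, so it is primitive.

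Burn at an up sample exactly when its node index is divisible by $h+1$. The sample index modulo $h+1$ decreases by one after an up sample and is unchanged after a down sample. A burn therefore occurs at every $(h+1)$th up sample, and the spacing is at least $h(h+1)\ge d$. In effect, the offset between the countdown and the clock supplies a second counter without additional modes.

The times $\tau$ between successive up samples are i.i.d. Fix $\Gamma\in(0,\Gamma_h)$ and put $y=e^{\Gamma/d}$. For large $d$, summing a geometric series gives

$$
\mathbb E\,y^\tau=y^h\left[1+pS_h\frac{y^{h+1}-1}{1-(1-qS_{h+1})y^{h+1}}\right].
$$

Since $pS_h\sim Fh/d$, $qS_{h+1}\sim Rh/d$, and $h^2\sim d$,

$$
(h+1)\ln\mathbb E\,y^\tau\longrightarrow\Gamma+\frac{F\Gamma}{R-\Gamma}<\ln\frac1c.
$$

Thus $c(\mathbb E\,y^\tau)^{h+1}<1$ for large $d$. Let $\tau_j$ be the node of the $j$th burn. Then $\mathbb E\,y^{\tau_1}<\infty$, and Markov's inequality gives

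$$
\mathbb E\,c^{n_k}\le\sum_{j\ge0}c^j\,\mathbb P(\tau_{j+1}\ge k)\le y^{-k}\,\mathbb E\,y^{\tau_1}\sum_{j\ge0}\big[c(\mathbb E\,y^\tau)^{h+1}\big]^j.
$$

Hence $d\gamma\ge\Gamma$ for large $d$.

Finally, put $\mu=\min\{R,\ln(1/c)\}$, so that $\Gamma^*\le\mu$ by (5). At $\Gamma=\chi\mu$, the left side of (14) is at most

$$
\chi\mu\Big(1+\frac{F/R}{1-\chi}\Big)=\mu\le\ln\frac1c.
$$

Therefore $\Gamma_h\ge\chi\mu\ge\chi\Gamma^*$. ∎

**Remark 1.** In the three-mode chain of [1], either up mode can follow either up mode after any number of steps greater than one. Thus (15) holds with $\Delta=2$ for every layout that respects the spacing. The baseline layout of [1] permits a nominal burn, a failure at the next node, and a backup burn at the node after that. Its guaranteed spacing is two nodes, regardless of the coast reserved at the end of the arc.

## V. Numerical Example

We evaluate the formulas with the statistics of [1]: a 90th-percentile failure time of four orbits, a 95th-percentile recovery time of $0.1$ orbit, and $\epsilon_m=0.01$. For illustration, we require half an orbit between burns, which is longer than the nominal spacing in [1]. Then

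$$
F=\frac{\ln10}8,\qquad R=5\ln20,\qquad c=\frac1{10001}.
$$

Since $T=2d$, the threshold of Theorem 1 corresponds to a Floquet multiplier of modulus $e^{d\gamma}$. Table 1 lists the fine-grid values. Its first row is the negative logarithm of the spectral radius of $\mathcal P^d\,\mathrm{diag}(c,1)$, where $\mathcal P$ is the status transition matrix with up ordered first.

**Table 1. Fine-grid margins and multiplier thresholds**

| Architecture | Modes | $d\gamma$ | Threshold |
|---|---|---|---|
| Every $d$th node, no backups | $2$ | $3.966$ | $52.8$ |
| Any homogeneous chain | $o(\sqrt d)$ | $\le3.972$ | $\le53.1$ |
| Window, $s=2$ | $4$ | $\ge4.59$ | $\ge98$ |
| Window, $s=5$ | $10$ | $\ge7.34$ | $\ge1540$ |
| Theorem 5(b) | $2\lceil\sqrt d\rceil+2$ | $\ge8.80$ | $\ge6630$ |
| Greedy | $2d$ | $9.18$ | $\approx9710$ |

In this example, a homogeneous chain of bounded size gains almost nothing over having no backups. Ten modes with periodic transitions raise the multiplier threshold by a factor of at least 29. The distinction matters for strongly unstable orbits, since a weakly unstable orbit clears every row. Assumption 1 must be checked for the orbit at hand, and we have not checked it for the two orbits of [1].

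## VI. Conclusion

Under a hard burn-spacing rule and in the fine-grid limit, $N$ modes guarantee exactly the fraction $1-1/\lfloor N/2\rfloor$ of the optimal mean-square margin. A periodic counter attains this guarantee, and neither randomization nor knowledge of the statistics improves it. Homogeneous chains need order $\sqrt d$ modes for a positive guarantee, and this order suffices when $\lambda_F\le\lambda_R$. Allowing periodic mode transitions is therefore what lets a fixed number of modes retain a guarantee as the grid is refined. The corresponding trade-off for fuel cost under path constraints remains open.
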